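# Limits of Simple Error Bounds for Regularized Noisy Linear Inverse Problems with Worst-Case Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a structured signal $x_0$ is recovered from $y=Ax_0+z$, with $A$ an $m\times n$ Gaussian matrix, by minimizing $\|y-Ax\|+\frac{\lambda}{\sqrt m}f(x)$. Thrampoulidis, Oymak and Hassibi bounded the normalized error in terms of one parameter $\delta$, determined by $\lambda\partial f(x_0)$. Their bound exceeds the asymptotic formula $\sqrt{\delta/(m-\delta)}$ through a factor of 2 and a smaller denominator. Their argument covers at once all signals that share a subdifferential. We show that both losses are real for this uniform guarantee, in which the signal may depend on $A$ but the noise may not.

Over all convex $f$ and all $\lambda$, the optimal uniform bound is $2\sqrt{m\delta}/(m-\delta)$, up to a shift of $\sqrt\delta$ that depends only on the confidence level. Specially built norms attain it. Standard regularizers also violate the asymptotic formula, which has order $\epsilon^{-1/2}$ as $\epsilon=1-\delta/m\to0$. For nonnegative least squares with $n=\delta<m$, the worst-case error has order exactly $\epsilon^{-3/4}$. For the $\ell_1$-norm on one sign pattern it has order at least $\epsilon^{-3/5}$, in a high-dimensional limit with suitable $\lambda$ and with sparsity and sampling ratios near one.

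## I. Introduction

### A. Motivation

Let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $y=Ax_0+z$. Given a convex function $f$ that reflects the structure of $x_0$, the square-root lasso [1] returns a minimizer $\hat x$ of
$$\|y-Ax\|+\frac{\lambda}{\sqrt m}f(x).\tag{1}$$
Write $\delta=\mathbb E\,\mathrm{dist}^2(h,\lambda\partial f(x_0))$, where $h\sim\mathcal N(0,I_n)$. Thrampoulidis, Oymak and Hassibi [2] proved that, for fixed $z$ and $0<t<\sqrt{m-1}-\sqrt\delta$, with probability at least $1-5e^{-t^2/32}$,
$$\frac{\|\hat x-x_0\|}{\|z\|}\le 2\,\frac{\sqrt\delta+t}{\sqrt{m-1}-\sqrt\delta-t}.\tag{2}$$
They compared this with the formula
$$\frac{\|\hat x-x_0\|}{\|z\|}\approx\sqrt{\frac{\delta}{m-\delta}},\tag{3}$$
proved in [3] for vanishing Gaussian noise, large $m$ and a range of $\lambda$. They suspected that the factor of 2 is an artifact of their proof.

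However, that proof gives more than (2) states. It sees $x_0$ only through $\partial f(x_0)$, so one event serves all signals with that subdifferential. For the $\ell_1$-norm these are all vectors with a given support and given signs. Such a guarantee is the relevant one when a matrix is drawn once and then judged by its maximum risk. We ask how far it can be improved.

### B. Contribution

We find the best uniform bound over all convex $f$ and all $\lambda$. Up to deviation terms, it is $2\sqrt{m\delta}/(m-\delta)$. The lower bound is non-asymptotic and uses a norm that is fixed before $A$ is drawn. In particular, the constant 2 cannot be lowered in the uniform form of (2).

We then show that (3) fails by an unbounded factor for two standard estimators. Put $\epsilon=1-\delta/m$. For overdetermined nonnegative least squares we prove matching bounds of order $\epsilon^{-3/4}$. For the $\ell_1$-norm with $m<n$ we prove an asymptotic lower bound of order $\epsilon^{-3/5}$, for suitable $\lambda$ and ratios $k/n$, $m/n$ close to one.

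In every lower bound the bad signal is chosen from the matrix and the noise level, without knowledge of the noise direction. We do not refute the suggestion of [2] for a signal fixed before $A$ is drawn.

### C. Related work

Precise error formulas are known for the $\ell_1$-norm [4], [5] and for general regularizers and constraints [3], [6], [7]. They take the signal to be independent of $A$. So does [8], whose uniformity over signals is outside the probability.

The paper [9] proves an analogue of (2) for the constrained lasso. It observes that the denominators of (2) and (3) differ by an unbounded factor as $\delta\to m$, and attributes this to a loose estimate. It also gives a lower bound of about $\|z\|$ when the *noise* depends on $A$.

Bellec proves lower bounds on the prediction error for fixed designs [10], and shows that the lasso error on a sign pattern is unbounded beyond the noiseless recovery threshold [11]. Our examples lie on the side of the threshold where recovery succeeds. Al-Ghattas [12] shows that tightening a correct convex constraint can increase the risk in denoising. To our knowledge, neither the sharp uniform bound nor the exponents $3/4$ and $3/5$ have appeared before.

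## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the pseudoinverse, $G=\sqrt mA$, and $s_-=\max(-s,0)$. A *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants.

### A. Classes of signals

**Definition 2.1.** A *class* is a set $\mathcal F\subset\mathbb R^n$ on which $\partial f$ is constant. Its *parameter* is the common value of $\delta$. A *rule* is a measurable choice $x(A)\in\mathcal F$ that depends only on $A^TA$.

In terms of the error $w=x-x_0$, program (1) minimizes
$$\mathcal L(w)=\|z-Aw\|+\tfrac{\lambda}{\sqrt m}\big(f(x_0+w)-f(x_0)\big).$$
We use two reductions.

**(R1)** Replacing $(A,z)$ by $(OA,Oz)$, with $O$ orthogonal, changes neither a rule nor $\mathcal L$. So the law of the error is the same for all unit $z$. If the penalty on $w$ is positively homogeneous, or is a cone constraint, the minimizers also scale with $z$. We may then take $\sqrt m z$ standard and independent of $A$. In that case $\|z\|\in[1/2,2]$ except with probability $Ce^{-cm}$.

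**(R2)** Suppose that, almost surely, continuous objectives $\mathcal L_\tau$ converge to $\mathcal L_\infty$ uniformly on compact sets. Suppose also that, with probability greater than $\pi$, $\mathcal L_\infty$ has a minimizer and has none in the ball $\{\|w\|\le L\}$. Then for large $\tau$, with probability greater than $\pi$, $\mathcal L_\tau$ has no minimizer in that ball. Indeed, the strict inequality $\min_{\|w\|\le L}\mathcal L_\infty>\min\mathcal L_\infty$ eventually passes to $\mathcal L_\tau$, and Fatou's lemma applies.

### B. Gaussian comparison and concentration results

An $\ell$-Lipschitz function of a standard vector has variance at most $\ell^2$. It deviates from its mean by $\ell t$, on a given side, with probability at most $e^{-t^2/2}$. The singular values of a standard $N\times k$ matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$. We use these facts freely [13], [14].

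**Lemma 2.1** ([15], [16]). *Let $G,g,h$ be independent and standard, and let $\xi$ be fixed.*

*(i) If $\mathcal S$ is a compact subset of the sphere of radius $\ell$ and $\psi$ is continuous, then*
$$\mathbb E\min_{w\in\mathcal S}\{\|Gw-\xi\|+\psi(w)\}\ge\mathbb E\|\ell g-\xi\|+\mathbb E\min_{w\in\mathcal S}\{\psi(w)-h^Tw\}.$$

*(ii) If $\mathcal S$ is compact and convex and $s>0$, then*
$$\mathbb P\Big(\min_{w\in\mathcal S}\|Gw-\xi\|>s\Big)\le2\,\mathbb P\Big(\min_{w\in\mathcal S}\big\{\big\|\|w\|g-\xi\big\|-h^Tw\big\}\ge s\Big).$$

Let $\mathcal W_k(N,\Sigma)$ denote the $k\times k$ Wishart law with $N\ge k$ degrees of freedom.

**Lemma 2.2.** *Let $W\sim\mathcal W_k(N,\Sigma)$.*

*(i) For fixed $s$, $\ s^TW^{-1}s\sim s^T\Sigma^{-1}s/\chi^2_{N-k+1}$.*

*(ii) If $\Sigma=I$, $k\ge2$ and $s>0$, then $\mathbb P(\lambda_{\min}(W)\le s^2)\le\big(es\sqrt N/(N-k+1)\big)^{N-k+1}$.*

*(iii) Let $\Sigma=I$ and, given $W$, let $b\sim\mathcal N(0,W^{-1})$. Then $b$ is spherically symmetric and $\|b\|^2\sim\chi_k^2/\chi^2_{N-k+1}$. Given $b$, we have $W\sim\mathcal W_k(N+1,(I+bb^T)^{-1})$.*

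Part (i) is in [17] and part (ii) in [18]. The law of $b$ follows from (i). The last claim follows on multiplying the Wishart density by $\det(W)^{1/2}e^{-b^TWb/2}$.

**Lemma 2.3** ([19, Theorems I and 4.3]). *Let $n\to\infty$. Let $f$ be a norm with $\max_{s\in\partial f(x_0)}\|s\|=O(f(x_0/\|x_0\|))$, and let $\mathcal K=\{w:\max_{s\in\partial f(x_0)}s^Tw\le0\}$. Then $\mathbb P(\mathcal K\cap\ker A\ne\{0\})$ tends to $0$ if $(\min_\lambda\delta-m)/n$ has a negative limit, and to $1$ if it has a positive limit.*

## III. Results

For $0<\theta<\sqrt m$, define
$$\Psi(\theta)=\frac{2\sqrt m\,\theta}{m-\theta^2}.$$

**Theorem 3.1.** *Let $t>0$ and $0<\delta<m$.*

*(i) Suppose $\sqrt\delta+t+1<\sqrt m$. Fix a convex $f$, $\lambda\ge0$, a class $\mathcal F$ with parameter at most $\delta$, and $z\neq0$. With probability at least $1-e^{-t^2/2}$, for all $x_0\in\mathcal F$ and all minimizers of (1),*
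$$\|\hat x-x_0\|\le\Psi(\sqrt\delta+t+1)\,\|z\|.$$

*(ii) Suppose $\sqrt\delta>2t+5$. There exist $n>m$, a norm $f$ on $\mathbb R^n$, $\lambda>0$, a class with parameter at most $\delta$, and a rule $x_0=x(A)$ with the following property. For every unit $z$, with probability at least $1-3e^{-t^2/2}$, all minimizers of (1) satisfy*
$$\|\hat x-x_0\|\ge\Psi(\sqrt\delta-2t-5).$$

Part (i) is essentially the argument of [2], stopped before its last simplification. Part (ii) is new. In all our lower bounds $f$ is positively homogeneous and the class is a cone, so other noise levels follow by scaling the signal.

### A. Interpretation

Let $m\to\infty$ with $\delta/m\to\rho\in(0,1)$. The two parts then meet at
$$\frac{2\sqrt\rho}{1-\rho}=\frac{2}{1+\sqrt\rho}\cdot\frac{\sqrt\rho}{1-\sqrt\rho}.$$
Thus the uniform form of (2) can be improved by the factor $1+\sqrt\rho$ and no more. Deleting the 2 makes it false at every $\rho$. Replacing the 2 by any smaller constant makes it false for small $\rho$.

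The class in part (ii) is only three-dimensional. The norm is built for the purpose, and $\lambda$ is not chosen to minimize $\delta$.

### B. Application to nonnegative and sparse estimation

For $f(x)=\sum_i(x_i)_-$, the open orthant $(0,\infty)^n$ is a class with parameter $\delta=n$.

**Theorem 3.2.** *Let $n=(1-\epsilon)m$ with $0<\epsilon\le c$. There is a rule $x(A)\in(0,\infty)^n$ such that, for every unit $z$, the following hold with probability at least $1-Ce^{-c(m-n)}$.*

*(i) For all separable convex $f(x)=\sum_i f_i(x_i)$, all $\lambda\ge0$ and all $x_0$ with $0\in\partial f(x_0)$, every minimizer of (1) has $\|\hat x-x_0\|\le C\epsilon^{-3/4}$.*

*(ii) For $f(x)=\sum_i(x_i)_-$ and $\lambda=4\sqrt m$, program (1) is nonnegative least squares, and at $x_0=x(A)$ it has $\|\hat x-x_0\|\ge c\,\epsilon^{-3/4}$.*

**Theorem 3.3.** *Let $f=\|\cdot\|_1$. For every sufficiently small $\epsilon>0$ there are $\lambda>0$ and limiting ratios with $1-k/n\asymp\epsilon^{1/5}$ and $1-m/n\asymp\epsilon^{2/5}$ such that the following holds as $n\to\infty$. The class of vectors with a prescribed support of size $k$ and prescribed signs has $\delta/m\to1-\epsilon$. For some rule $x_0=x(A)$ in this class and every unit $z$, with probability tending to one, all minimizers of (1) satisfy*
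$$\|\hat x-x_0\|\ge c\,\epsilon^{-3/5}.$$

### C. Comparison to related work

The table lists the normalized error for small $\epsilon$, after letting $m\to\infty$.

| Setting | Error |
|---|---|
| Signal independent of $A$, in the regime of [3] | $\sim\epsilon^{-1/2}$ |
| $\ell_1$-norm, worst signal, in the regime of Theorem 3.3 | $\ge c\,\epsilon^{-3/5}$ |
| Nonnegative least squares with $n<m$, worst signal | $\asymp\epsilon^{-3/4}$ |
| Worst $f$ and $\lambda$, worst signal in a class | $\sim2\epsilon^{-1}$ |

Ordinary least squares has error of order $\epsilon^{-1/2}$ at every signal. So, on a typical Gaussian matrix, imposing a correct nonnegativity constraint increases the maximum error by a factor of order $\epsilon^{-1/4}$.

## IV. Proof of Theorem 3.1

### A. The upper bound

Let $\phi(w)=\|Gw-\sqrt mz\|+\max_{s\in\lambda\partial f(x_0)}s^Tw$. By convexity of $f$, every error vector satisfies $\phi(w)\le\phi(0)$. This condition is the same throughout the class and is homogeneous in $(w,z)$, so take $\|z\|=1$.

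Put $\theta=\sqrt\delta+t+1$ and $\ell=\Psi(\theta)$. Lemma 2.1(i) gives
$$\mathbb E\min_{\|w\|=\ell}\phi(w)\ge\sqrt{m(1+\ell^2)}-\ell-\ell\sqrt\delta .$$
The minimum is $\ell$-Lipschitz in $G$. With probability at least $1-e^{-t^2/2}$ it therefore exceeds $\sqrt{m(1+\ell^2)}-\ell\theta=\sqrt m=\phi(0)$. By convexity, $\phi(w)>\phi(0)$ whenever $\|w\|\ge\ell$. ∎

### B. The lower bound

We build a norm whose unit ball has a flat two-dimensional face, with different behavior near different edges of that face. The rule picks an edge near which (1) interpolates the noise.

*Parameters.* Let $\psi(s)=(m-s^2)/(2s)$, so that $\Psi=\sqrt m/\psi$ and $\psi'\le-1$ on $(0,\sqrt m]$. Set
$$\theta=\sqrt\delta-2t-5,\qquad q=\psi(\theta+t+2),\qquad d=\lceil q^2\rceil,\qquad n=m+d,\qquad\lambda=q-t.$$
Since $\psi(\sqrt m)=0$, we have $q\ge t+3$, so $\lambda>0$. Moreover,
$$\sqrt{m+q^2}=q+\theta+t+2,\qquad\lambda\le\sqrt d-t,\qquad\sqrt{d+1}+t<\psi(\theta).\tag{4}$$

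*The norm.* Write vectors as $(s,p,b)\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$. For an integer $\tau\ge\lambda$, let $B_1,\dots,B_N$ be a $1/\tau$-net of the $(n-3)\times(n-3)$ matrices of norm at most $\tau$. Let $\xi_1,\dots,\xi_N\in\mathbb R^2$ be pairwise non-parallel unit vectors. Define the norm
$$f_\tau(s,p,b)=\max\Big\{\frac{|s|}{\tau}+\|b\|,\ \max_j\Big(\frac{|\xi_j^Tp|}{\tau}+\|B_jb\|\Big)\Big\}$$
and the cone $\mathcal F=\{(s,p,0):s>\max_j|\xi_j^Tp|\}$.

Near each point of $\mathcal F$ only the first term is active. Hence $\partial f_\tau=\{1/\tau\}\times\{0\}\times\{\|b\|\le1\}$ on $\mathcal F$, and the parameter is
$$3+\lambda^2/\tau^2+\mathbb E(\|h\|-\lambda)_+^2,\qquad h\sim\mathcal N(0,I_{n-3}).$$
By (4), $\mathbb E\|h\|-\lambda\le\theta+2t+2$. Since $\|h\|$ has variance at most 1, the square root of the parameter is at most $2+(\theta+2t+2)+1=\sqrt\delta$.

*The rule.* By (4), $\mathbb P(\chi_{d+1}\le\lambda)\le e^{-t^2/2}$. Fix $\beta\in(0,1)$ with $\mathbb P(\beta\chi_{d+1}\le\lambda)<2e^{-t^2/2}$.

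Split $A=[A_1\ A_2]$, where $A_1$ has three columns, and let $P$ project onto $\mathrm{range}(A_1)^\perp$. Let $B_j$ be the net point nearest to
$$M=\frac{\beta\sqrt m}{\lambda}(A_2^TPA_2)^{1/2},$$
which is a function of $A^TA$. Take $x(A)=(T+1,T\xi_j,0)$. Here $T=T(\tau)>\tau$ is so large that, for every $j$, the terms with index $i\ne j$ are inactive within distance $\tau$ of this point. Such a $T$ exists because $|\xi_i^T\xi_j|<1$.

For $w=(s,p,b)$ with $\|w\|\le\tau$, we then have
$$f_\tau(x_0+w)-f_\tau(x_0)=\max\Big\{\frac s\tau+\|b\|,\ \frac{\xi_j^Tp-1}{\tau}+\|B_jb\|\Big\}.$$
As $\tau\to\infty$, the objective converges uniformly on compact sets to
$$\mathcal L_\infty(w)=\|z-Aw\|+\max\Big\{\frac{\lambda}{\sqrt m}\|b\|,\ \beta\|PA_2b\|\Big\}.$$
By (R1) and (R2), the next lemma completes the proof.

**Lemma 4.1.** *Let $\|z\|=1$. With probability greater than $1-3e^{-t^2/2}$, $\mathcal L_\infty$ attains its minimum, and all its minimizers have norm greater than $\Psi(\theta)$.*

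*Proof.* With $r=z-Aw$ we have $PA_2b=P(z-r)$. Therefore
$$\mathcal L_\infty(w)\ge\beta\|Pz\|+(1-\beta)\|r\|.\tag{5}$$
Let $b_*=(PA_2)^+Pz$, and complete it to a solution $w_*$ of $Aw_*=z$ using the first three coordinates. Given $A_1$, the matrix $\sqrt mPA_2$ is standard of size $(m-3)\times(n-3)$ in a basis of the range of $P$. By Lemma 2.2(i), $\|b_*\|=\sqrt m\|Pz\|/\chi$ with $\chi\sim\chi_{d+1}$.

If $\beta\chi>\lambda$, then $\mathcal L_\infty(w_*)=\beta\|Pz\|$. By (5), $w_*$ is then a minimizer and every minimizer solves $Aw=z$. Every such solution has norm at least $\|A^+z\|=\sqrt m/\chi'$, where $\chi'\sim\chi_{d+1}$. By (4), $\chi'<\psi(\theta)$ except with probability $e^{-t^2/2}$. A union bound finishes the proof. ∎

## V. Proof of Theorem 3.2

In this section, "with high probability" means with probability at least $1-Ce^{-c\epsilon m}$. We may assume that $\epsilon m$ exceeds a large constant.

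### A. The upper bound

For $T\subseteq[n]$, let $w_T$ be $A_T^+z$ padded with zeros. We first show that the error $w$ lies in the convex hull of these vectors.

Almost surely $z\notin\mathrm{range}(A)$, so the residual is nonzero. By optimality, $A^T(z-Aw)$ is a nonnegative multiple of a subgradient of $f$ at $\hat x$. Since $f$ is separable and $0\in\partial f(x_0)$, we get $w_i\,[A^T(z-Aw)]_i\ge0$ for all $i$. On the support $S$ of $w$, it follows that
$$(A_S^TA_S+D)w_S=A_S^Tz$$
for some diagonal $D\ge0$. Expanding Cramer's rule in the entries of $D$ gives $w=\sum_{T\subseteq S}\pi_Tw_T$, with probability weights
$$\pi_T\propto\det(A_T^TA_T)\prod_{i\in S\setminus T}D_{ii}.$$
This identity is due to Leamer and Chamberlain [20]. It remains to prove the following.

**Lemma 5.1.** *With high probability, $\max_T\|w_T\|\le C\epsilon^{-3/4}\|z\|$.*

*Proof.* By (R1), take $\xi=\sqrt mz$ standard. By Lemma 2.2, with high probability,
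$$\|\xi\|^2\le4m,\qquad\sigma_{\min}(G)\ge e^{-2}\epsilon\sqrt m,\qquad\|w_{[n]}\|\le C\epsilon^{-1/2}.\tag{6}$$
Let $L=K\epsilon^{-3/4}$ with $K$ a large constant, and let $r_T=\xi-Gw_T$. By Pythagoras, $\|r_T\|\ge\|G(w_T-w_{[n]})\|$. So, under (6), $\|w_T\|\ge L$ forces $\|r_T\|^2\ge s:=c\epsilon^2L^2m$.

Fix a nonempty $T$ and put $j=m-|T|$. Then $\|r_T\|^2\sim\chi^2_j$. Also $\|w_T\|^2=\|\xi-r_T\|^2/Y$, where $Y\sim\chi^2_{j+1}$ is independent of $(\xi,r_T)$. This follows from Lemma 2.2(i), because the two polar factors of $G_T$ are independent. By Chernoff bounds, the probability that (6) holds and $\|w_T\|\ge L$ is at most
$$\mathbb P(\chi^2_j\le4m/L^2)\;\mathbb P(\chi_j^2\ge s)\le\Big(\frac{4em}{jL^2}\Big)^{j/2}2^{j/2}e^{-s/4}.$$

There are at most $(em/j)^j$ sets $T$ with a given $j$. Put $u=2mL^{-2/3}$ and use $(2eu/j)^j\le e^{2u}$. The total probability is then at most
$$e^{-s/4}\sum_{j\ge1}(eu/j)^{3j/2}\le e^{3u-s/4}=\exp\big(m\sqrt\epsilon\,(6K^{-2/3}-cK^2/4)\big).$$
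For large $K$ this is at most $e^{-m\sqrt\epsilon}$. ∎

### B. The lower bound

With high probability $\|A\|<4$. Replacing a negative coordinate of $x$ by zero then strictly decreases (1), so the program is nonnegative least squares.

*The rule.* Write $G=[g_1\ G']$ and $b=(G')^+g_1$. Define
$$v=\frac{(1,-b)}{\sqrt{1+\|b\|^2}},\qquad R=\{i\ge2:v_i>0\},\qquad\mathcal K=\{w:w_R\ge0\}.$$
Let $w_{\mathcal K}$ minimize $\|z-Aw\|$ over $\mathcal K$. Since $\|Aw_{\mathcal K}\|\le1$, we have $\|w_{\mathcal K}\|\le\|A^+\|$. Hence $w_{\mathcal K}$ is the error at the signal $\|A^+\|\mathbf 1_{R^c}$.

To enter the open orthant, take
$$x(A)=\|A^+\|\mathbf 1_{R^c}+\frac{\mathbf 1}{\sqrt n\,(1+\|A\|\|A^+\|)}.$$
The estimator is $\|A^+\|$-Lipschitz in $y$, so this changes the error by at most 1. It therefore suffices to prove the next lemma.

**Lemma 5.2.** *With high probability, $\|w_{\mathcal K}\|\ge c\,\epsilon^{-3/4}\|z\|$.*

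*Proof.* Take $\sqrt mz$ standard, by (R1). We show that some point of $\mathcal K$ has a small residual, and that no short vector in $\mathcal K$ does.

*Step 1: conditioning on $v$.* Let $W=G'^TG'$ and $N=[b\ \ I]$. Then
$$G^TG=\chi^2e_1e_1^T+N^TWN,$$
where $\chi^2=\|g_1-G'b\|^2\sim\chi^2_{m-n+1}$ is independent of $(W,b)$. Given $W$, we have $b\sim\mathcal N(0,W^{-1})$. Also $N^T(I+bb^T)^{-1}N=I-vv^T=:P$.

By Lemma 2.2(iii), given $v$, the matrix $G^TG$ has the law of $\chi^2e_1e_1^T+PH^THP$, with $H$ standard of size $(m+1)\times n$. Under standard noise, the law of a constrained least-squares solution depends on the design only through its Gram matrix. So we may take $w_{\mathcal K}$ to be the minimizer over $\mathcal K$ of
$$\mathcal R(w)=\big\|(\zeta-\chi w_1,\ \xi-HPw)\big\|,$$
where $\zeta\in\mathbb R$ and $\xi\in\mathbb R^{m+1}$ are standard and independent of everything else.

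By spherical symmetry, $v_i=\kappa\gamma_i/\sqrt m$ for $i\ge2$, with $\gamma$ standard. With high probability, $\kappa\in[1/2,2]$, $v_1\le C\sqrt\epsilon$, and $|\zeta|+\chi\le C\sqrt{\epsilon m}$.

*Step 2: a point with small residual.* Let $L=\epsilon^{-3/4}$, $\beta=\epsilon^{-1/4}$, and
$$\mathcal S=\{p:\|p\|\le\beta,\ Lv+p\in\mathcal K\}.$$
We apply Lemma 2.1(ii) to $H$ and the set $P\mathcal S$, conditionally on $(v,\xi)$.

Obtain $\tilde h$ from $h$ by zeroing each coordinate $i\ge2$ with $0<\gamma_i<-4\sqrt\epsilon\,h_i$. The independent variables $X_i=(h_i-\tilde h_i)^2$ satisfy $\mathbb Ee^{X_i/4}\le1+C\sqrt\epsilon$. Hence, with high probability, $\sum_i X_i\le C\sqrt\epsilon\,m$ and $\|\tilde h\|\ge\sqrt m(1-C\sqrt\epsilon)\ge\sqrt m/2$.

Take $p=\beta\tilde h/\|\tilde h\|$. For $i\in R$ we have $p_i\ge-L\gamma_i/(2\sqrt m)\ge-Lv_i$, so $p\in\mathcal S$. With high probability,
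$$h^TPp\ge\beta\|\tilde h\|-\beta|h^Tv|\ge\beta\sqrt m(1-C\sqrt\epsilon),$$
$$\big\|\|Pp\|g-\xi\big\|\le\sqrt{1+\beta^2}\,\big\|[g\ \ \xi]\big\|\le\Big(\beta+\frac1{2\beta}\Big)\sqrt m(1+C\sqrt\epsilon).$$
The difference of these bounds is at most $C\epsilon^{1/4}\sqrt m$. By Lemma 2.1(ii), with high probability some $p\in\mathcal S$ has $\|\xi-HPp\|\le C\epsilon^{1/4}\sqrt m$. The point $w=Lv+p$ has $Pw=Pp$ and $|w_1|\le C\beta$. Thus
$$\min_{\mathcal K}\mathcal R\le C_1\epsilon^{1/4}\sqrt m.\tag{7}$$

*Step 3: short vectors have large residual.* Let $\eta=K\sqrt\epsilon\le1$, with $K\ge1$ to be chosen, and let $J=\{i\ge2:0<\gamma_i\le\eta\}$. With high probability, $\eta m/5\le|J|\le\eta m$ and $\|v_J\|\le2\eta^{3/2}$.

Let $Q$ project onto the orthogonal complement of the columns of $H_{J^c}$. Its rank is $|J|+\epsilon m+1\le3\eta m$. For $w\in\mathcal K$,
$$\mathcal R(w)\ge\|Q\xi-QH_Jw_J\|-\|w\|\,\|QH_Jv_J\|.$$
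Given $\gamma$, $v$ and $H_{J^c}$, the matrix $Q[\xi\ \ H_J]$ is standard in a basis of the range of $Q$.

Apply Lemma 2.1(i) to the unit vectors of $\mathbb R\times\mathbb R_+^J$. The minimum of this matrix over them has mean at least $\sqrt{|J|}-\sqrt{1+|J|/2}$. Since $\|(-1,w_J)\|\ge1$, the first term is at least $c\sqrt{\eta m}$ for all $w\in\mathcal K$, with high probability. Also $\|QH_Jv_J\|\le C\eta^2\sqrt m$ with high probability. Hence, with constants independent of $K$,
$$\mathcal R(w)\ge\sqrt m\,\big(c_2\sqrt\eta-C_2\eta^2\|w\|\big)\qquad\text{for all }w\in\mathcal K.\tag{8}$$

Choose $K$ with $c_2\sqrt K\ge2C_1$. Then (7) and (8) give $\|w_{\mathcal K}\|\ge c_2\eta^{-3/2}/(2C_2)\ge c\,\epsilon^{-3/4}$. ∎

## VI. Proof of Theorem 3.3

Fix a small $a>0$ and let $n\to\infty$. Statements about random quantities hold with probability tending to one. Let $S$ be the support. By symmetry, take all signs positive.

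### A. Parameters and the rule

Let $\varrho(s)=\mathbb E(s-|g|)_+^2$ for scalar standard $g$, and note that $0\le\varrho'(s)\le s^2$. Put $d=n-m$ and choose
$$1-\frac kn\to\nu=a\sqrt{\pi/2},\qquad\frac dn\to\kappa=a^2+\nu\varrho(a)-a^5,\qquad\lambda=a-a^{11/4}.$$
The norm $\omega\|x_S\|_1+\|x_{S^c}\|_1$ has subdifferential $\Sigma_\omega=\{\omega\}^S\times[-1,1]^{S^c}$ at $\mathbf 1_S$. Using $\mathbb E(|g|-s)_+^2=1-2s\sqrt{2/\pi}+s^2-\varrho(s)$, we get
$$\frac{\mathbb E\,\mathrm{dist}^2(h,s\Sigma_\omega)-m}{n}\to(s-a)^2-\nu\big(\varrho(s)-\varrho(a)\big)-a^5+(1-\nu)(\omega^2-1)s^2.\tag{9}$$

At $\omega=1$ and $s=\lambda$, the limit is $-a^5+O(a^{11/2})$. So $\epsilon=\lim(1-\delta/m)$ is continuous in $a$ and asymptotic to $a^5$. It takes every small positive value, and our goal is an error of at least $ca^{-3}$.

At $\omega=1+2a^3$, the limit in (9) is at least $a^5-Ca^6>0$ for $|s-a|\le a/4$. It is convex in $s$, and is larger at both ends of this interval than at $s=a$. Its minimum over $s\ge0$ is therefore positive.

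Let $E=\ker A$. Lemma 2.3, applied with these two values of $\omega$, gives two facts.

- No nonzero $e\in E$ has $\max_{\sigma\in\Sigma_1}\sigma^Te\le0$. By separation, there is a vector $\sigma_0\in\Sigma_1\cap E^\perp$, which we choose as a function of $E$.
- Some nonzero $v\in E$ satisfies $(1+2a^3)\mathbf 1^Tv_S+\|v_{S^c}\|_1\le0$.

Using auxiliary randomness independent of $(A,z)$, write $E=\mathrm{range}(B)$ with $B$ standard of size $n\times d$. The condition on $v=Bq$ involves only $B_{S^c}$ and $B_S^T\mathbf 1$. We choose the unit vector $q$ as a function of these.

Let $R=\{i\in S:v_i>0\}$, and take the signal
$$x_0=\tau\mathbf 1_{S\setminus R}+\tau^{-1}\mathbf 1_R.$$
As $\tau\to\infty$, the objective converges uniformly on compact sets to $\mathcal L_\infty(w)=\|z-Aw\|+\frac{\lambda}{\sqrt m}F(w)$, where
$$F(w)=\mathbf 1^Tw_S+\|w_{S^c}\|_1+2\sum_{i\in R}(w_i)_-.$$
By (R1) and (R2), the theorem follows from the next two lemmas, in which $\sqrt mz$ is standard. Fixing a suitable value of the auxiliary randomness makes the rule deterministic.

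**Lemma 6.1.** *The minimum $V=\min\{F(w):Aw=z\}$ is attained, $|V|\le Ca\sqrt n$, and every minimizer has norm at least $ca^{-3}$.*

**Lemma 6.2.** *The minimizers in Lemma 6.1 are exactly the minimizers of $\mathcal L_\infty$.*

Both proofs use the following description. Given $B$, the restriction $W$ of $G^TG$ to $E^\perp$ has law $\mathcal W_m(n,I)$, since it is rotation invariant and has the spectrum of $GG^T$. Given $(B,W)$, the vector $p=A^+z\in E^\perp$ has law $\mathcal N(0,W^{-1})$.

### B. Proof of Lemma 6.1

By Lemma 2.2(iii), we can write $p=\beta P_{E^\perp}\gamma$, where $\gamma\in\mathbb R^n$ is standard and independent of $B$, and $\beta\sqrt n\to\kappa^{-1/2}\asymp1/a$. The solutions of $Aw=z$ form the set $\beta(\gamma+E)$. Since $F$ is homogeneous, we minimize it over $\gamma+E$.

*Step 1: the coordinates of $v$.* Rotate $\mathbb R^d$ so that $B=[v\ \ B']$. The column-centered part of $B_S$ is independent of the data that determine $q$. Adding fresh Gaussian column means to it gives
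$$v_S=\tilde v+\mu_1\mathbf 1,\qquad B'_S=\tilde B+\mathbf 1\mu'^T,\qquad\|(\mu_1,\mu')\|\le Ca.$$
Here $\tilde v$ is standard, and $\tilde B$ is standard and independent of $(v,\gamma)$. By the Glivenko–Cantelli theorem, the empirical distribution function of $v_S$ is uniformly within $o(1)$ of that of $\mathcal N(\mu_1,1)$.

Off the support, $\|v_{S^c}\|_1\le\sqrt{n-k}\,\|B_{S^c}\|\le Can$. The defining inequality of $v$ then gives
$$F(v)\le2a^3\|v_{S^c}\|_1\le Ca^4n.\tag{10}$$

Moreover, fewer than $4d$ indices $i\in S^c$ have $|v_i|\le a^{3/2}$. Otherwise some $4d\times d$ submatrix of $B_{S^c}$ has least singular value at most $a^{3/2}\sqrt{4d}$. By Lemma 2.2(ii) and a union bound, this has probability at most
$$(C/a)^{4d}(Ca^{3/2})^{3d}\le(C'\sqrt a)^d\to0.$$

*Step 2: a point with small cost.* For scalar standard $g$, we have $\mathbb E|g+s|-|s|\le e^{-s^2/2}$. Therefore
$$\mathbb E_\gamma F(\gamma+a^{-2}v)\le a^{-2}F(v)+\sum_{i=1}^ne^{-v_i^2/(2a^4)}.$$
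By Step 1, the sum over $S$ is at most $a^2n+o(n)$, and the sum over $S^c$ is at most $4d+ne^{-1/(2a)}$. Since $F$ is $\sqrt n$-Lipschitz, (10) and concentration give
$$F(\gamma+a^{-2}v)\le C_3a^2n.\tag{11}$$

*Step 3: short vectors have large cost.* For every $e\in E$,
$$F(\gamma+e)\ge\sigma_0^T\gamma+2\sum_{i\in R}(\gamma_i+e_i)_-,\qquad\text{and}\qquad\sigma_0^T\gamma=o(n).\tag{12}$$
Thus the polyhedral function $F$ attains its minimum on $\gamma+E$. By (11) and (12), $|V|\le\beta C_3a^2n\le Ca\sqrt n$.

Let $K$ be a large constant and $\ell=1/(Ka^2)$. Let $J=\{i\in S:0<v_i\le1/\ell\}$. For small $a$, Step 1 gives $|J|\ge Ka^2n/4\ge Kd/5$.

Consider $e=\alpha v+B'u$ with $|\alpha|\le\ell$ and arbitrary $u$. Put $N=\sqrt{1+\|u\|^2}$ and $\phi=(1,u)/N$. Let $g_i=(\gamma_i,\tilde b_i)$, where $\tilde b_i$ is row $i$ of $\tilde B$. For $i\in J$,
$$\gamma_i+e_i\le\gamma_i+\tilde b_i^Tu+1+\|u\|\le N(g_i^T\phi+\sqrt2).$$
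Given $J$, the $g_i$ are independent standard vectors in $\mathbb R^d$. Symmetrization, contraction and concentration [13] give
$$\min_{\|\phi\|=1}\sum_{i\in J}(g_i^T\phi+\sqrt2)_-\ge c_0|J|-5\sqrt{d|J|},\qquad c_0=\mathbb E(g+\sqrt2)_->0.$$
For large $K$, the right side is at least $c_0|J|/2\ge C_3a^2n$. Since $N\ge1$, (12) yields $F(\gamma+e)\ge2C_3a^2n-o(n)$ for all such $e$.

By (11), every minimizer therefore has $|\alpha|>\ell$. It follows that $\|e\|\ge\sigma_{\min}(B)\,\ell\ge\ell\sqrt n/2$, and so
$$\beta\|\gamma+e\|\ge\beta\sqrt n\,(\ell/2-2)\ge ca^{-3}.\qquad∎$$

### C. Proof of Lemma 6.2

By linear programming duality, there is $\sigma\in E^\perp$ with $\sigma^Tp=V$ and $\sigma^Tw\le F(w)$ for all $w$. In particular, $\|\sigma\|_\infty\le1$. Choose $\sigma$ as a function of $(B,p)$, and let $u$ solve $G^Tu=\lambda\sigma$.

Given $(B,p)$, we have $W\sim\mathcal W_m(n+1,(I+pp^T)^{-1})$. Lemma 2.2(i) then gives
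$$\|u\|^2=\lambda^2\sigma^TW^{-1}\sigma=\frac{\lambda^2(\|\sigma\|^2+V^2)}{\chi^2_{d+2}}\le\frac{(1-a^{7/4})^2(1+Ca^2)}{1-a^3}+o(1)<1.$$
For any $w$, with $r=z-Aw$,
$$\mathcal L_\infty(w)\ge\|r\|+u^TAw\ge(1-\|u\|)\|r\|+\frac{\lambda}{\sqrt m}V.$$
The minimizers in Lemma 6.1 attain the value $\lambda V/\sqrt m$, and no point with $r\neq0$ does. ∎

## VII. Future directions

Three questions remain. The first is whether $3/5$ is the largest exponent possible for the $\ell_1$-norm; we have no matching upper bound. The second is to find the worst-case error on a sign pattern when $k/n$ and $m/n$ stay away from one. The third is to find the sharp uniform bound over all convex $f$ when $\lambda$ is required to minimize $\delta$.
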